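# The Minimum Resequencing Buffer of a Symmetric Wireless Relay Network near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packets that cross a relay network through different relays reach the base station out of order and must be buffered there. We determine how small this buffer can be near capacity in the two-hop model of Al-Zubaidy, Huang and Yan. There are $K\ge2$ relays, each connected independently with probability $p$ in every slot. The network starts empty, and packets must be released in the order in which they entered the relays. We give a policy whose buffer occupancy, at every time and every load, is stochastically at most a sum of $K-1$ independent geometric variables with ratios $(1-p)^i$, $1\le i<K$. We prove that no policy does better in the limit as its throughput approaches the capacity of the second hop. When that hop is the bottleneck and the load is $\varepsilon$ below its capacity, the mean backlog of our policy is within $O(\log(1/\varepsilon))$ of the minimum. In the same regime, the queue-balancing algorithm LCQ/SQ/LCQ with memoryless tie-breaking has long-run mean buffer occupancy of order at least $\varepsilon^{-1/2}$.

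**Keywords:** wireless relay network, resequencing, stochastic ordering, coupling, core partitions.

## 1 Introduction

Relay stations protect a wireless uplink against fading. When packets are spread over several relays, the base station can receive whenever one of the relays that hold them has a good channel. This diversity has a side effect: a packet in a faded relay is overtaken by later packets in other relays. If delivery must be in sequence, the later packets wait in a *resequencing buffer*.

Al-Zubaidy, Huang and Yan [1] modelled such a network by a stack of $L$ subscriber queues feeding a stack of $K$ relay queues. Their algorithm, LCQ/SQ/LCQ, moves a packet from the longest connected subscriber queue to the shortest relay queue, and then serves the longest connected relay queue. Their costs depend only on queue lengths, so the order of the packets plays no role.

In this article we ask how much disorder is unavoidable if the relays are to carry traffic near their capacity, and whether queue balancing attains this minimum. The model suits the question because one scheduler decides both which relay receives a packet and which relay transmits.

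The answer is the random variable
$$R^*=G_1+\dots+G_{K-1},\qquad P(G_i=n)=(1-r^i)\,r^{in}\quad(n\ge0),\qquad r=1-p, \tag{1}$$
where the $G_i$ are independent. Its mean is $\sum_{i<K}r^i/(1-r^i)$. For $p=1/2$ this is less than $1.61$ packets, whatever the number of relays.

### 1.1 Previous Work

Tassiulas and Ephremides [2] proved that serving the longest connected queue (LCQ) is optimal for one symmetric stack, and [1] applies their coupling method to two stacks. Our Lemma 5 is a version of that coupling. We do not use the optimality theorem of [1].

Resequencing after parallel queues was analysed under random routing by Jean-Marie and Gün [3] and by Xia and Tse [4]. Fidler, Walker and Jiang [5] gave delay bounds under random and cyclic routing. The closest optimality result we know is due to Tsoukatos and Makowski [6]. They showed that round robin minimizes end-to-end delay in heavy traffic among routing rules that use no state information. In these models every queue has its own server, so the service side gives no control over order. Serving the oldest packet first is also a familiar rule, for instance in switches [7].

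Our proofs use a Markov chain whose states are the abacus diagrams of $K$-core partitions. The parametrization of these states in Appendix B is a form of the bijections of Björner and Brenti [8] and of Lapointe and Morse [9]. The stationary weight is of Mallows type, as for the random walks on Hecke algebras in [10]. Particles with geometric rank-dependent rates also occur in [11]. Formally setting $K=\infty$ turns our chain into the Mallows process, and (1) becomes the stationary law computed by Basu and Bhatnagar [12, Lemma 4.2]. To our knowledge, the law (1) has not previously been identified as a bound or an optimum for a queueing network.

### 1.2 Our Contributions

For the symmetric, initially empty network of Section 2, we prove the following.

- Round-robin routing, combined with service of the oldest connected packet, keeps the resequencing buffer stochastically below $R^*$ at every time and every load (Theorem 2).
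- This bound is exact. As the throughput tends to the capacity of the second hop, the time-averaged buffer occupancy of *every* policy is asymptotically at least $R^*$ in stochastic order (Theorem 3). Here order means order of entry into the relays.
- If the second hop is the bottleneck and the load is $\varepsilon$ below its capacity, our policy holds on average at most $O(\log(1/\varepsilon))$ more packets than any other policy (Theorem 4).
- In the same regime, LCQ/SQ/LCQ with memoryless tie-breaking has long-run mean buffer occupancy $\Omega(\varepsilon^{-1/2})$, even if order is required only within each subscriber's stream (Theorem 1).

Unlike the result of [6], our lower bound covers policies with full state information. They may route adaptively, hold packets back at the subscribers, and serve a relay out of order.

Section 2 describes the model. Section 3 defines the two algorithms and analyses LCQ/SQ/LCQ. Section 4 contains the optimality results, and Section 5 concludes. The lemmas are proved in the appendices.

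## 2 Model Description

### 2.1 Formulation and Statistical Assumptions

There are $L\ge1$ subscriber stations (SS), $K\ge2$ relay stations (RS) and one base station. All queues have unlimited room and are empty at time $0$. In each slot $t=1,2,\dots$ the following happens.

1. Each SS is connected with probability $p_s\in(0,1)$, and each RS with probability $p\in(0,1)$.
2. At most one connected SS sends its oldest packet to an RS of the scheduler's choice.
3. At most one connected RS delivers one of its packets to the base station.
4. Each SS receives a new packet with probability $q$.

All connectivities and arrivals are independent. The model of [1] has $p_s=p$. As in the algorithm of [1], a packet may cross both hops in one slot.

A *policy* is any rule, possibly randomized, that makes the choices in steps 2 and 3 from the past and the current connectivities.

Put $r=1-p$ and $\mu=1-r^K$. A slot is an *opportunity* if some relay is connected, which has probability $\mu$. An opportunity is *wasted* if no packet is delivered in it. Suppose the relays are ranked before their connectivities are drawn. Given that the slot is an opportunity, the first connected relay has rank $j$ with probability
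$$w_j=p\,r^{j-1}/\mu,\qquad 1\le j\le K. \tag{2}$$

The following quantities are measured at the end of slot $t$.

- $\mathbf X(t)$ and $\mathbf Y(t)$ are the SS and RS queue length vectors, and $|\cdot|$ is the sum of the components.
- $I(t)$ and $D(t)$ count the packets that have entered and left the RS stack.
- $N(t)=|\mathbf Y(t)|=I(t)-D(t)$ is the relay backlog, and $Z(t)=|\mathbf X(t)|+N(t)$ is the total backlog.
- $B(t)$ counts the opportunities, and $U(t)=B(t)-D(t)$ counts the wasted ones.

The *throughput* of a policy is $\liminf_{T\to\infty}ED(T)/T$. It is at most $\mu$. Some results assume that the second hop is the bottleneck:
$$1-(1-p_s)^L>\mu,\qquad Lq=\mu-\varepsilon,\qquad 0<\varepsilon<\mu. \tag{H}$$
For $p_s=p$, the first condition says that $L>K$.

The letters $c$ and $C$ denote positive constants that depend only on $K,L,p,p_s$. They may change from line to line.

### 2.2 The Resequencing Buffer

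Number the packets $1,2,\dots$ as they enter the RS stack, and call a packet *older* if its number is smaller. The buffer occupancy $R(t)$ is the number of delivered packets for which some older packet is still undelivered.

If order matters only within each subscriber's stream, the relevant quantity is $R^{\rm sub}(t)$. It counts the delivered packets for which an older packet *of the same subscriber* is undelivered. We have $R^{\rm sub}(t)\le R(t)$, with equality when $L=1$.

## 3 The Scheduling Algorithms

Both algorithms use LCQ on the first hop: a longest connected SS queue transmits, provided it is nonempty. Ties there are broken without reference to the relays. Both serve each relay in first-in, first-out (FIFO) order.

**Definition: Algorithm LCQ/SQ/LCQ [1].** The packet is routed to a shortest relay queue, a connected one if possible. Then a longest connected relay queue transmits, provided it is nonempty. An implementation is *memoryless* if it breaks the remaining ties using only the current relay lengths, the current relay connectivities and fresh randomness. Lowest-index and uniformly random tie-breaking are examples.

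**Definition: Algorithm LCQ/RR/OCP.** Packet $n$ is routed to relay $n \bmod K$ (round robin). Then the oldest packet held by a connected relay, if there is one, is delivered.

The second algorithm needs no reports of relay queue lengths. The next packet of a relay has the number of its previous packet plus $K$.

### 3.1 Reordering under LCQ/SQ/LCQ

**Theorem 1.** *For every memoryless implementation of LCQ/SQ/LCQ, every $q$ and every $t$,*
$$ER(t)\ \ge\ ER^{\rm sub}(t)\ \ge\ c\,E\sqrt{N(t)}-C .$$
*Under (H), it follows that $ER^{\rm sub}(t)\ge c\,\varepsilon^{-1/2}-C$ for all $t\ge\varepsilon^{-2}$.*

Call a slot *neutral* if it is an opportunity, all relay queues are equal at its start, and a packet enters the RS stack in it. In a neutral slot, LCQ/SQ/LCQ routes the packet to a connected relay and then serves that same relay. The queue lengths keep no record of which relay was used, so the resulting disorder is never corrected.

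The proof needs two drift estimates, which are proved in Appendix A.

**Lemma 1.** *Under (H) and LCQ on the first hop, $P(|\mathbf X(t)|>y)\le Ce^{-cy}$ for all $t$ and all $y\ge0$.*

**Lemma 2.** *Consider a memoryless implementation of LCQ/SQ/LCQ, and condition on the whole evolution of the SS stack. There is a constant $c_0>0$, depending only on $K$ and $p$, with the following property. Among any $n$ given slots in which a packet enters the RS stack, the probability that fewer than $c_0n$ are neutral is at most $Ce^{-cn}$.*

#### 3.1.1 Proof for Theorem 1

The SS stack evolves independently of the randomness at the relays. In Parts 1 and 2 we condition on its whole evolution.

**Part 1: the bound for $R$.** Compare the set $\mathcal P$ of packets in the relays at time $t$ with the set $\mathcal P'$ of the last $N(t)$ packets to enter. They have the same size. Every packet of $\mathcal P'\setminus\mathcal P$ has been delivered and is younger than a packet of $\mathcal P\setminus\mathcal P'$. Hence both differences have at most $R(t)$ elements. If $\Lambda$ packets of $\mathcal P'$ were routed to relay 1, then
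$$R(t)\ge|\Lambda-Y_1(t)|. \tag{3}$$

Now condition also on the path of $(\mathbf Y,B)$ up to time $t$. This fixes $\mathcal P'$ and the neutral slots. Because the implementation is memoryless, the conditioning event is an intersection of events that each involve the randomness of a single slot. The routes chosen in different slots are therefore conditionally independent.

In a neutral slot, the only condition imposed is that the slot is an opportunity. Each relay is then chosen with probability at least $w_K$, the conditional probability that it alone is connected.

Let $M$ be the number of packets of $\mathcal P'$ that entered in neutral slots. Conditionally, $\Lambda$ is a sum of independent indicators with variance $\sigma^2\ge w_K^2M$. If $\sigma>0$, the Berry–Esseen theorem gives $P(|\Lambda-y|\le\sigma)\le 4/5+C/\sigma$ for every $y$. In all cases, then, $E|\Lambda-y|\ge\sigma/5-C$. By (3), $ER(t)\ge cE\sqrt M-C$.

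Apply Lemma 2 to the entry slots of the last $n$ packets, for each $n\le I(t)$. This gives
$$E\sqrt M\ge\sqrt{c_0}\Big(E\sqrt{N(t)}-\sum_{n\ge1}\sqrt n\,Ce^{-cn}\Big).$$
Hence
$$ER(t)\ge cE\sqrt{N(t)}-C. \tag{4}$$

**Part 2: the bound for $R^{\rm sub}$.** Put $c_1=c_0w_K^2/8$. Call a block of $n$ consecutive packets *mixed* if the following holds for all relays $i\ne j$: at least $c_1n$ packets of the block are routed to $j$ and are preceded, within the block, by a packet of the same subscriber routed to $i$.

If $M'$ packets of the block enter in neutral slots, they contain at least $(M'-L)/2$ disjoint pairs with a common subscriber. Under the conditioning of Part 1, these pairs are routed to $(i,j)$ independently, each with probability at least $w_K^2$. By Lemma 2 and the Chernoff bound, a given block fails to be mixed with probability at most $Ce^{-cn}$.

Suppose $N(t)=m$ and $R(t)=n\ge1$. The oldest undelivered packet has number $I(t)-m-n+1$. Let $\mathcal B_{m,n}$ be the block of $n$ packets starting at this number. Let $i$ be the relay of the oldest undelivered packet and $j$ the relay of the youngest delivered packet. By FIFO, $i\neq j$, all packets of the block routed to $i$ are undelivered, and all those routed to $j$ are delivered. So $R^{\rm sub}(t)\ge c_1n$ if the block is mixed.

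Let $\Xi$ be the sum of $n\,\mathbf 1\{\mathcal B_{m,n}\text{ is not mixed}\}$ over all $m\ge1$ and $n\ge C_1\log(m+2)$ with $m+n\le I(t)$. For a large constant $C_1$ we have $E\Xi\le C$. On every sample path,
$$R^{\rm sub}(t)\ge c_1\big(R(t)-C_1\log(N(t)+2)-\Xi\big).$$
Take expectations and use (4). The square root absorbs the logarithm, which proves the first claim.

**Part 3: the bound under (H).** Let $\Delta(s,t)$ be the number of exogenous arrivals minus the number of opportunities in slots $s+1,\dots,t$. Under every policy,
$$Z(t)=Z(s)+\Delta(s,t)+U(t)-U(s). \tag{5}$$
In particular $N(t)\ge\Delta(t-n,t)-|\mathbf X(t)|$ for $n=\lceil\varepsilon^{-2}\rceil\le t$.

The increments of $\Delta$ are i.i.d. and bounded, with mean $-\varepsilon$ and variance between $\mu(1-\mu)$ and $5/4$. For small $\varepsilon$, the Berry–Esseen theorem gives $P(\Delta(t-n,t)\ge2/\varepsilon)\ge c$. Lemma 1 then gives $P(N(t)\ge1/\varepsilon)\ge c$. This proves the second claim for small $\varepsilon$. Enlarging $C$ covers the other values. ∎

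## 4 Optimality of LCQ/RR/OCP

We encode the undelivered packets as a set of integers and order these sets by their disorder. Both the upper and the lower bound then follow by comparison with one Markov chain.

### 4.1 Definition of the Partial Order

A *configuration* is a set $S\subset\mathbb Z$ that is bounded below, contains all large integers, and satisfies $S+K\subset S$. Its *heads* $z_1<\dots<z_K$ are its smallest elements in the $K$ residue classes modulo $K$. Put
$$T_a(S)=|S\cap(-\infty,a]| .$$
Exactly one translate of $S$ satisfies $T_a=a$ for all large $a$. Let $\mathcal C$ be the set of configurations with this property.

For $S\in\mathcal C$, the difference $T_a(S)-a$ counts the integers greater than $a$ that lie outside $S$. Define
$$\mathsf R(S)=1-z_1,\qquad \mathsf W(S)=\max(\mathbb Z\setminus S)=z_K-K=\min\{a:T_a(S)=a\}.$$
Thus $\mathsf R(S)$ counts the integers outside $S$ that exceed $\min S$.

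**Definition: Disorder Order.** For $S,S'\in\mathcal C$, write $S\trianglelefteq S'$ if $T_a(S)\le T_a(S')$ for all $a$.

Both $\mathsf R$ and $\mathsf W$ are nondecreasing in this order. The smallest element of $\mathcal C$ is $S^\circ=\{1,2,\dots\}$.

Delivery of the $j$th head is the map $\Phi_j:\mathcal C\to\mathcal C$ given by
$$\Phi_jS=\{x-1:\ x\in S,\ x\ne z_j\}.$$

**Lemma 3.** *(a) If $S\trianglelefteq S'$, then $\Phi_jS\trianglelefteq\Phi_jS'$.*

*(b) If $z_j>\mathsf W(S)$, then $S\trianglelefteq\Phi_jS$ and $\mathsf W(\Phi_jS)=z_j-1$.*

### 4.2 Definition of the Reference Chain

Let $J_1,J_2,\dots$ be i.i.d. with law (2). The *reference chain* is
$$F_0=S^\circ,\qquad F_n=\Phi_{J_n}F_{n-1}.$$
It describes LCQ/RR/OCP at successive opportunities if no relay ever runs out of packets.

**Lemma 4.** *The reference chain is irreducible, aperiodic and positive recurrent on $\mathcal C$. Under its stationary law $\nu$, both $\mathsf R$ and $\mathsf W$ have the law of $R^*$.*

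Run a stationary copy of the chain with the same variables $J_n$. By Lemma 3(a), it stays above $F_n$. Hence
$$\mathsf R(F_n)\le_{st}R^*\quad\text{and}\quad \mathsf W(F_n)\le_{st}R^*\qquad\text{for all }n. \tag{6}$$

The next lemma says that no policy clears a set of stored packets faster than the reference chain does.

**Lemma 5.** *Fix any policy and integers $t\ge0$, $u\ge1$. Condition on the history up to time $t$ and on which of the slots $t+1,\dots,t+u$ are opportunities, and let $n$ be the number of these opportunities. Using this information, mark $m\ge1$ packets that are in the relays at time $t$. The conditional probability that all of them are delivered by time $t+u$ is at most $P(\mathsf R(F_n)\le n-m)$.*

Lemmas 3–5 are proved in Appendix B.

### 4.3 The Optimality Results

**Theorem 2.** *Under LCQ/RR/OCP, for every $q$ and every $t$,*
$$R(t)\le_{st}R^* .$$
*In particular, $ER(t)\le\sum_{i=1}^{K-1}r^i/(1-r^i)$ and $P(R(t)\ge y)\le r^y/p$ for all $y\ge 0$. The same holds if LCQ is replaced by any other first-hop rule.*

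*Proof.* Take the positive integers that are not the numbers of packets delivered by time $t$. These include the numbers of future packets. Translate this set by $-D(t)$ and call the result $S(t)$. Since routing is cyclic and the relays are FIFO, $S(t)\in\mathcal C$. Moreover $R(t)=\mathsf R(S(t))$, and each head belongs to one relay.

In slot $t$, rank the relays by their heads in $S(t-1)$. Let $J(t)$ be the rank of the first connected relay, with $J(t)=\infty$ if there is none. The ranking depends only on the past, so the $J(t)$ are i.i.d. Their finite values form an i.i.d. sequence with law (2), independent of the process $B$. Use this sequence to drive the reference chain. We show by induction that
$$S(t)\trianglelefteq F_{B(t)}. \tag{7}$$

If slot $t$ is not an opportunity, neither side changes. Otherwise let $j=J(t)$, and let $z_j$ be the $j$th head of $S(t-1)$. There are two cases.

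(i) Suppose $z_j+D(t-1)\le I(t)$. Then packet $z_j+D(t-1)$ is present, and it is the oldest packet in a connected relay. Hence $S(t)=\Phi_jS(t-1)$.

(ii) Suppose $z_j+D(t-1)>I(t)$. Then all connected relays are empty, the slot is wasted, and $S(t)=S(t-1)$. No delivered packet has a number above $I(t)$, so
$$z_j>I(t)-D(t-1)\ge \mathsf W(S(t-1)).$$
Lemma 3(b) gives $S(t)\trianglelefteq\Phi_jS(t-1)$.

In both cases Lemma 3(a) gives $S(t)\trianglelefteq\Phi_jF_{B(t-1)}=F_{B(t)}$. This proves (7), and $R(t)\le_{st}R^*$ follows from (6).

For the tail bound, note that $P(G_1\ge y)\le r^y$ for all real $y$. Therefore
$$P(R^*\ge y)\le r^y\prod_{i=2}^{K-1}Er^{-G_i}=r^y\prod_{i=2}^{K-1}\frac{1-r^i}{1-r^{i-1}}\le\frac{r^y}{p}. \tag{8}$$
∎

In case (ii) we also have $N(t)=I(t)-D(t-1)\le z_j-1=\mathsf W(\Phi_jS(t-1))$. We record the consequence for later use:
$$N(t)\le \mathsf W(F_{B(t)})\qquad\text{whenever slot $t$ is wasted.} \tag{9}$$

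**Theorem 3.** *There is a function $\eta$, depending only on $K,L,p,p_s$, such that $\eta(\varepsilon)\to0$ as $\varepsilon\to0$ and the following holds. Every policy with throughput at least $\mu-\varepsilon$ satisfies, for every integer $x\geq 1$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TP(R(t)\ge x)\ \ge\ P(R^*\ge x)-\eta(\varepsilon).$$

*Proof.* Fix $u\ge1$. Let $\mathcal E_t$ be the event that one of the slots $t+1,\dots,t+u$ is wasted.

We first show that a policy which rarely wastes a slot must keep many packets in the relays. Put $\alpha=(1-p_s)^L\mu>0$. With probability $\alpha^u$, independently of the past, each of these $u$ slots is an opportunity in which no subscriber is connected. If this happens and $N(t)<u$, then $\mathcal E_t$ occurs. Hence
$$P(N(t)<u)\le\alpha^{-u}P(\mathcal E_t). \tag{10}$$

Now condition as in Lemma 5 and suppose that $N(t)\ge u$. We claim that the conditional probability of $\{R(t+u)<x\}\setminus\mathcal E_t$ is at most $P(\mathsf R(F_n)<x)$.

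If $n<x$, the latter probability is 1, because $\mathsf R(F_n)\le n$. Otherwise put $m=n-x+1$, so that $1\le m\le N(t)$, and mark the $m$ oldest packets in the relays. On the event in question, $n$ packets are delivered during the $u$ slots, and at most $x-1$ of them remain in the resequencing buffer. So at least $m$ of them are older than every packet that is still undelivered. This forces all marked packets to have been delivered. Lemma 5 now proves the claim.

Combining the claim with (10) gives
$$P(R(t+u)<x)\le P(R^*<x)+d_u+(1+\alpha^{-u})P(\mathcal E_t).$$
Here $d_u$ is the total variation distance between $\nu$ and the law of the reference chain after an independent $\mathrm{Binomial}(u,\mu)$ number of steps. By Lemma 4, $d_u\to0$ as $u\to\infty$.

Finally, $P(\mathcal E_t)\le E[U(t+u)-U(t)]$, and the throughput assumption gives $\limsup_T EU(T)/T\le\varepsilon$. Averaging over $t$ proves the theorem with
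$$\eta(\varepsilon)=\inf_{u\ge1}\big[d_u+(1+\alpha^{-u})\,u\,\varepsilon\big].\qquad ∎$$

It remains to show that LCQ/RR/OCP carries the full load, and that its small buffer is not bought with long queues.

**Theorem 4.** *Under (H), LCQ/RR/OCP has throughput $Lq$. For every $t$ and every policy $\pi$, its backlog $Z$ and buffer occupancy $R$ satisfy*
$$E[Z(t)+R(t)]\le EZ^\pi(t)+C\log(2/\varepsilon).$$

*Proof.* For $\delta\ge0$ put
$$Q_\delta=\max_{0\le s\le t}\,[\Delta(s,t)+\delta(t-s)].$$
By (5), $Z^\pi(t)\ge Q_0$ for every policy $\pi$.

For LCQ/RR/OCP, put $H(s)=|\mathbf X(s)|+\mathsf W(F_{B(s)})$. Apply (5) at the last wasted slot $s\le t$, or at $s=0$ if there is none. With (9), this gives $Z(t)\le H(s)+\Delta(s,t)$. Hence
$$Z(t)\le Q_\delta+M_\delta,\qquad M_\delta=\max_{0\le s\le t}\,[H(s)-\delta(t-s)].$$

Take $\delta=\varepsilon^2/2$. By Lemma 1, (6) and (8), $P(H(s)>y)\le Ce^{-cy}$. A union bound over $s$ gives $P(M_\delta>y)\le Ce^{-cy}/\delta$. Therefore $EM_\delta\le C\log(2/\varepsilon)$.

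The function $\delta\mapsto Q_\delta$ is convex and nonnegative, so $Q_\delta\le Q_0+\varepsilon Q_{\varepsilon/2}$. Kingman's inequality [13] states that a random walk whose steps have mean $-\gamma<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\gamma)$. Hence $EQ_{\varepsilon/2}\le5/(4\varepsilon)$, and
$$EZ(t)\le EQ_0+\tfrac54+C\log(2/\varepsilon).$$
Theorem 2 bounds $ER(t)$ by a constant, which gives the stated inequality. Since $Q_0\le Q_{\varepsilon/2}$, the mean backlog is bounded in $t$. The throughput is therefore $Lq$. ∎

**Corollary 1.** *Assume (H) and let $\varepsilon\to0$ with $K,L,p,p_s$ fixed. Then*
$$\inf_\pi\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TER^\pi(t)\ \longrightarrow\ \sum_{i=1}^{K-1}\frac{(1-p)^i}{1-(1-p)^i},$$
*where the infimum is over all policies with throughput $Lq$. LCQ/RR/OCP attains this limit.*

*Proof.* Theorems 2 and 4 give the upper bound. For the lower bound, sum the inequality of Theorem 3 over $1\le x\le x_0$. Let $\varepsilon\to0$ and then $x_0\to\infty$. ∎

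## 5 Conclusion

Near the capacity of the second hop, the least possible resequencing buffer of the symmetric relay network has the explicit law (1). LCQ/RR/OCP attains this law in the limit and stays below it at every load. When the second hop is the bottleneck, it does so at a cost in backlog that is at most logarithmic. In the same regime, memoryless queue balancing lets the buffer grow without bound as the load increases.

We have not determined the best policy at a fixed load, or the exact minimum of $R^{\rm sub}$ when $L>1$. Theorem 1 does not cover tie-breaking rules that use packet numbers or past routes.

## Appendix A: Proof for Lemmas 1 and 2

We use the drift method of Hajek [14], applied to Euclidean norms as in [15]. Let $V(t)\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $V(0)=0$ and bounded increments. Suppose that
$$E[V(t+1)^2-V(t)^2\mid\mathcal F_t]\le C-cV(t). \tag{A-1}$$
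By concavity of the square root, the drift of $V$ is below a negative constant when $V$ is large. Put $f(t)=e^{\theta V(t)}$ for a small $\theta>0$. A second-order expansion gives $E[f(t+1)\mid\mathcal F_t]\le\rho f(t)+C$ with $\rho<1$. By iteration there is a constant $C_0$ such that
$$E[f(t')\mid\mathcal F_t]\le\rho f(t)+C_0\qquad\text{for all }t'>t. \tag{A-2}$$

We also use an identity for sequences $v$ and $y$ of length $k$, where $\bar y$ is the mean of $y$:
$$\sum_jv_j(y_j-\bar y)=\frac1k\sum_{i<j}(v_i-v_j)(y_i-y_j). \tag{A-3}$$
If both sequences are nonincreasing, every term on the right is nonnegative.

### Proof for Lemma 1

Take $V=\|\mathbf X\|_2$, and let $X_{[j]}$ be the $j$th largest component of $\mathbf X$. The drift of $V^2$ is at most
$$C+2q|\mathbf X|-2\sum_jp_s(1-p_s)^{j-1}X_{[j]}.$$
By (A-3), the sum is at least $(1-(1-p_s)^L)\,|\mathbf X|/L$. Since $Lq<\mu<1-(1-p_s)^L$, condition (A-1) holds with constants that do not depend on $\varepsilon$. The lemma follows from (A-2) and Markov's inequality. ∎

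### Proof for Lemma 2

After the conditioning, the slots in which packets enter are deterministic.

**Part 1: the drift.** Take $V^2=\sum_i(Y_i-\bar Y)^2$. Adding a packet to a shortest queue increases $V^2$ by at most 1. Let $y_1\ge\dots\ge y_K$ be the lengths after this step. They do not depend on the current connectivities.

At an opportunity, let $h$ be the length of the longest connected queue. The service step changes $V^2$ by at most $1-2(h-\bar y)$. This also holds when $h=0$. Preferring a connected relay in the routing step can only increase $h$, compared with routing to a fixed shortest relay. By (A-3), the expected change in the service step is therefore at most
$$1-2\sum_jpr^{j-1}(y_j-\bar y)\le1-\frac{2p(1-r^{K-1})}{K}\,(y_1-y_K).$$
Since $y_1-y_K\ge V/\sqrt K-1$, conditions (A-1) and (A-2) hold. Put $f_0=2C_0/(1-\rho)$.

**Part 2: reaching equal lengths.** We claim that there is a constant $u$ with the following property. From any state with $f\le2f_0$, and for any pattern of entries, all relay queues are equal after exactly $u$ slots with probability at least $\min(p,r)^{Ku}$.

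It suffices to exhibit a suitable sequence of slots in each of which either all relays or no relays are connected. While two lengths differ by at least 2, connect all relays. Each such slot strictly decreases the integer $\sum_i(Y_i-\min_j Y_j)^2$, so this phase has bounded duration.

Afterwards the lengths differ by at most 1, and both kinds of slot preserve this. In a slot with an entry we can keep $N$ fixed or raise it by 1. In a slot without an entry we can keep $N$ fixed or, if $N>0$, lower it by 1. Among the next $2K$ slots, at least $K$ have an entry or at least $K$ have none. We can therefore move $N$ to a multiple of $K$ and hold it there. All lengths are then equal, which proves the claim.

**Part 3: counting neutral slots.** Select every $(u+1)$th of the $n$ given slots. Call the selected slots $s_1<\dots<s_k$, where $k=\lfloor n/(u+1)\rfloor$, and put $s_0=0$. Let $\xi_i$ be the indicator that $s_i$ is neutral.

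Suppose $f(s_{i-1})\le f_0$. By (A-2) and Markov's inequality, $f(s_i-1-u)\le2f_0$ with conditional probability at least $1/2$. Part 2 then gives
$$P(\xi_i=1\mid\mathcal F_{s_{i-1}})\ge c_2:=\tfrac12\mu\min(p,r)^{Ku}.$$

As in [16], we use a weight $g=1+\beta f$, here with $\beta=c_2/(4C_0)$. Writing $f$ for $f(s_{i-1})$, we obtain
$$E[2^{-\xi_i}g(s_i)\mid\mathcal F_{s_{i-1}}]\le\begin{cases}1-c_2/4+\beta\rho f,& f\le f_0,\\ 1+\beta(1+\rho)f/2,& f>f_0.\end{cases}$$
Since $f\ge1$, both expressions are at most $\rho_1g(s_{i-1})$ for a constant $\rho_1<1$. Hence
$$E\,2^{-(\xi_1+\dots+\xi_k)}\le(1+\beta)\rho_1^k.$$
Markov's inequality completes the proof when $c_0$ is small enough. ∎

## Appendix B: Proof for Lemmas 3, 4 and 5

For integers $x$ and $y$, put
$$\psi_j(x,y)=x-\mathbf 1\{j\le x-y\}.$$
This function is nondecreasing in both arguments. A configuration $S$ has exactly $T_a(S)-T_{a-K}(S)$ heads that are at most $a$. Therefore
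$$T_{a-1}(\Phi_jS)=T_a(S)-\mathbf 1\{z_j\le a\}=\psi_j\big(T_a(S),T_{a-K}(S)\big). \tag{B-1}$$

### Proof for Lemma 3

Part (a) follows from (B-1) and the monotonicity of $\psi_j$.

For part (b), let $z_j>\mathsf W(S)$. If $a<z_j$, then $T_{a-1}(\Phi_jS)=T_a(S)\ge T_{a-1}(S)$. If $a\ge z_j$, then $a\in S$, so $T_{a-1}(\Phi_jS)=T_a(S)-1=T_{a-1}(S)$. Thus $S\trianglelefteq\Phi_jS$. Finally, $z_j$ is the largest integer outside $S\setminus\{z_j\}$, so $\mathsf W(\Phi_jS)=z_j-1$. ∎

### Proof for Lemma 4

**Part 1: coordinates.** For $1\le i<K$, let $g_i$ be the number of integers between $z_i$ and $z_{i+1}$ that lie outside $S$. Then $z_{i+1}$ is the $(g_i+1)$th integer above $z_i$ that is not congruent modulo $K$ to any of $z_1,\dots,z_i$. This rule reconstructs the heads up to translation, and it can be applied to any vector of nonnegative integers. So $S\mapsto(g_1,\dots,g_{K-1})$ is a bijection from $\mathcal C$ to $\mathbb Z_{\ge0}^{K-1}$. Also $\mathsf R(S)=\sum_ig_i$.

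Let $\ell(S)$ count the pairs consisting of a head and a larger integer outside $S$. Counting by position and by residue class gives
$$\ell(S)=\sum_{i=1}^{K-1}i\,g_i=\sum_{i<j}\Big\lfloor\frac{z_j-z_i}{K}\Big\rfloor. \tag{B-2}$$
Define
$$\nu(S)=r^{\ell(S)}\prod_{i=1}^{K-1}(1-r^i).$$
By the first formula in (B-2), $\nu$ is a probability law under which the $g_i$ are independent and distributed as the $G_i$ in (1). Hence $\mathsf R$ has the law of $R^*$.

**Part 2: stationarity.** Up to translation, $\Phi_j$ replaces the head $z_j$ by $z_j+K$. Let $m$ be the rank of this new head in $S'=\Phi_jS$.

Conversely, given $S'$ and any $m\in\{1,\dots,K\}$, lower the $m$th head of $S'$ by $K$ and translate the result by $+1$. This produces the unique pair $(S,j)$ that leads to $(S',m)$. So each $S'$ has exactly $K$ predecessor pairs, one for each $m$.

Consider the second formula in (B-2) as $z_j$ moves to $z_j+K$. Each of the $j-1$ heads below $z_j$ contributes one more. Each of the $K-m$ heads above $z_j+K$ contributes one less. A head between these two positions contributes zero both before and after. Hence
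$$\ell(S')=\ell(S)+(j-1)-(K-m).$$
By (2), this says that $\nu(S)\,w_j=\nu(S')\,w_{K+1-m}$. Summing over $m$ shows that $\nu$ is stationary.

**Part 3: ergodicity.** Since $\nu$ is a stationary probability law with full support, every state is recurrent. From any $S$, applying $\Phi_1$ a total of $\mathsf W(S)$ times leads to $S^\circ$. Moreover $\Phi_1S^\circ=S^\circ$. So the chain is irreducible, aperiodic and positive recurrent.

**Part 4: the law of $\mathsf W$.** The map $S\mapsto S^\dagger=\{1-x:x\notin S\}$ sends configurations to configurations. Membership in $\mathcal C$ is equivalent to $|S\cap\mathbb Z_{\le0}|=|\mathbb Z_{\ge1}\setminus S|$, so this map is an involution of $\mathcal C$. The heads of $S^\dagger$ are the numbers $K+1-z_i$. By (B-2), the map preserves $\nu$. Finally, $\mathsf R(S^\dagger)=z_K-K=\mathsf W(S)$. ∎

### Proof for Lemma 5

Let $x_i(k)$ be the number of marked packets in relay $i$ after the $k$th opportunity following time $t$. Before the $k$th opportunity, rank the relays by decreasing $x_i(k-1)$, breaking ties by index. Let $J_k$ be the rank of the first connected relay.

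Under the conditioning, the relay connectivity vectors at the $n$ opportunities are independent, and each is conditioned only to be nonzero. Each ranking depends only on earlier slots and on the conditioned information. So $J_1,\dots,J_n$ are i.i.d. with law (2). Use them to drive the reference chain.

For $h\ge0$ define
$$A_h(k)=\sum_i(x_i(k)-h)^+,\qquad \hat A_h(k)=T_{m-hK-k}(F_k).$$
The relays with more than $h$ marked packets occupy the first $A_h-A_{h+1}$ ranks. The quantity $A_h$ can decrease only if one of these relays is connected, and then by at most one. With (B-1), this gives
$$A_h(k)\ge\psi_{J_k}\big(A_h(k-1),A_{h+1}(k-1)\big),\qquad \hat A_h(k)=\psi_{J_k}\big(\hat A_h(k-1),\hat A_{h+1}(k-1)\big).$$

Initially $A_h(0)\ge(m-hK)^+=\hat A_h(0)$. Since $\psi_j$ is monotone, $A_h(k)\ge\hat A_h(k)$ for all $h$ and all $k\le n$.

If all marked packets are delivered, then $A_0(n)=0$, and so $T_{m-n}(F_n)=0$. This means $\min F_n\ge m-n+1$, that is, $\mathsf R(F_n)\le n-m$. ∎
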